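# Thomas Bayes' fastest walk: dimension-free minimax rates on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric estimation is considered on a compact manifold or convex body of arbitrary dimension. Under non-negative curvature, the entropy and the minimax risk of every Hölder class of order at most one are determined up to absolute constants, at all scales and sample sizes. Both are given by the eigenvalues of a Laplacian with optimized conductivity. One hierarchical prior built on these operators attains the minimax risk adaptively in white noise, regression and density estimation. Under a lower Ricci bound alone, a heat kernel prior is minimax for Lipschitz functions up to an absolute factor. Without a curvature bound, every Gaussian prior may need exponentially more observations than necessary.

**Keywords:** Bayesian nonparametrics · Heat kernel · Metric entropy · Optimal transport

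## 1 Introduction

Let $(\mathcal M,\rho)$ be a compact Riemannian manifold or a convex body, of dimension $d$, with a known probability measure $\mu$. Write $\mathbb L^p=\mathbb L^p(\mu)$. An unknown function $f$ is observed through data $X$ in one of three models.

1. *White noise:* $dX=f\,d\mu+n^{-1/2}dZ$, with $Z$ a white noise on $\mathbb L^2$.
2. *Regression:* $X=(x_i,f(x_i)+\xi_i)_{i\le n}$, with independent $x_i$ of law $\mu$ and $\xi_i$ of law $N(0,1)$.
3. *Density estimation:* $X$ is an $n$-sample from $(1+f)\,d\mu$.

Castillo, Kerkyacharian and Picard [6] looked for a prior that fits the geometry of $\mathcal M$. Extending [21], they used the heat kernel at a random time as a covariance, and obtained the posterior rate $(\log n/n)^{s/(2s+d)}$ for regularity $s$. Their argument ties the spectrum of the Laplacian to the covering numbers of $\mathcal M$, with constants exponential in $d$. Later work treats other kernels and unknown manifolds [17, 18, 20, 23], again with constants depending on the space.

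Such results are uninformative when $n\le e^d$, a common situation on spheres, rotation groups and Grassmannians. They do not tell whether a geometric prior is close to the best procedure for the space and the sample size at hand. We answer this question. Under non-negative curvature, the minimax risk for functions with modulus of continuity $\omega$ is, up to absolute constants,
$$\varepsilon_n^2=\min_{k\ge1}\Big\{\frac kn+\omega\big(\Lambda_k^{-1/2}\big)^2\Big\}.\tag{1}$$
Here $\Lambda_k$ is the supremum of the $k$-th eigenvalue over all conductivities of total mass one. A single prior attains (1) for all $\omega$. Behind this is an entropy formula, Theorem 1, in which neither the dimension nor the covering numbers of $\mathcal M$ appear.

The closest statistical work is that of Bizeul and Klartag [5]. For isotropic log-concave measures, they bound the entropy of Lipschitz functions from below at scales above a small negative power of $d$. They obtain matching rates when polynomial approximation is as good as in Gaussian space. Product measures on Hilbert spaces are studied in [1, 14]. Neither polynomials nor a product structure are available here.

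On the geometric side, E. Milman [15] showed that under non-negative Ricci curvature the first eigenvalue determines the radius of the centered Lipschitz ball. Theorem 1 uses this fact and, under our curvature assumption, extends it to all entropy numbers. Dimension-free comparisons of higher eigenvalues with the first are in [8, 13]. Optimized conductivities occur in spectral geometry [7] and in the study of fastest mixing walks on graphs [11, 19].

Section 2 sets out the framework and Section 3 states the entropy theorem. The prior is built in Section 4 and analysed in Section 5. Section 6 gives the posterior rates. Section 7 gives the lower bounds, and shows that both the optimization and a curvature condition are needed. The geometric proofs occupy the two appendices.

The letters $c,C$, with or without indices, denote positive **absolute** constants. Unindexed ones may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\sim$ hide absolute constants only.

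## 2 The geometrical framework

### 2.1 Curvature and heat kernel

We take $d\mu=e^{-V}d\mathrm{vol}$. Either $\mathcal M$ is a closed connected Riemannian manifold and $V$ is smooth, or $\mathcal M$ is a convex body of $\mathbb R^d$ and $V$ is continuous and convex. For $\kappa\ge0$, consider the conditions

- $(\mathrm R_\kappa)$: $\mathrm{Ric}+\nabla^2V\ge-\kappa$;
- $(\mathrm S)$: $(\mathrm R_0)$ holds and the sectional curvature is non-negative.

Convex bodies satisfy both by convention. Every closed manifold satisfies $(\mathrm R_\kappa)$ for some $\kappa$.

Let $L$ be the operator of the form $\int|\nabla f|^2d\mu$ on $H^1$. The Markov semigroup $P_t=e^{-tL}$ has a continuous kernel. Under $(\mathrm R_\kappa)$,
$$|\nabla P_tf|^2\le e^{2\kappa t}P_t|\nabla f|^2,\qquad \mathrm{Lip}(P_tf)^2\le\Big(\frac1{2t}+\kappa\Big)\|f\|_\infty^2;\tag{2}$$
see [4, Section 4.7], and [2] for the non-smooth case. The spectral theorem gives
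$$\|f-P_tf\|_2^2\le t\int|\nabla f|^2d\mu,\qquad \|P_tf\|_2^2\ge\|f\|_2^2-2t\int|\nabla f|^2d\mu.\tag{3}$$

### 2.2 Optimized spectrum

A *conductivity* is a continuous function $a>0$ with $\int a\,d\mu=1$. Let $L_a$ be the operator on $\mathbb L^2$ of the form
$$\mathcal E_a(f)=\int(|\nabla f|^2+\kappa f^2)\,a\,d\mu .$$
Under (S) we always take $\kappa=0$. Let $\lambda_0(a)\le\lambda_1(a)\le\cdots$ be the eigenvalues of $L_a$, with orthonormal eigenfunctions $\phi_i^a$. Define
$$\Lambda_k=\sup_a\lambda_k(a),\qquad\delta_k=\Lambda_k^{-1/2}.$$
The min-max principle, applied to a fixed space of smooth functions, shows that $\Lambda_k<\infty$. Also $\Lambda_k\ge\kappa$, and $\Lambda_k>0$ for $k\ge1$.

Fix conductivities $a_k$ with $\lambda_k(a_k)\ge\Lambda_k/4$; any other absolute factor would do. Let $E_k$ be the span of the first $k$ eigenfunctions of $L_{a_k}$. When $\kappa=0$, $E_1$ consists of the constants, and
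$$\mathrm{dist}_{\mathbb L^2}(f,E_k)\le\big(\mathcal E_{a_k}(f)/\lambda_k(a_k)\big)^{1/2}\le2\delta_k\,\mathrm{Lip}f.\tag{4}$$

### 2.3 Regularity classes

A *modulus* is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Thus $\omega(xr)\le x\omega(r)$ for $x\ge1$. Put
$$\mathcal H^\omega=\Big\{f:\ \int f\,d\mu=0,\quad |f(x)-f(y)|\le\omega(\rho(x,y))\ \text{ for all }x,y\Big\}.$$
For $f\in\mathcal H^\omega$, the function $x\mapsto\inf_y\{f(y)+\rho(x,y)\omega(r)/r\}$ is $\omega(r)/r$-Lipschitz and uniformly within $\omega(r)$ of $f$. Taking $r=\delta_k$ and using (4),
$$\mathrm{dist}_{\mathbb L^2}(f,E_k)\le3\omega(\delta_k).\tag{5}$$

## 3 Entropy of the regularity classes

Let $e_k(A,\mathbb L^p)$ be the infimum of the radii for which $A$ can be covered by at most $e^k$ balls. Covering numbers in $\mathbb L^2$ are written $N(\varepsilon,A)$.

**Theorem 1.** *Assume* (S). *For every integer $k\ge1$:*

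(i) *$\delta_k\le K_0\delta_{2k}$, with $K_0$ absolute.*

(ii) *There are at least $e^k$ centered functions, bounded by $1$ and $\delta_k^{-1}$-Lipschitz, whose mutual $\mathbb L^1$-distances are at least $c$.*

(iii) *For every modulus $\omega$,*
$$e_k(\mathcal H^\omega,\mathbb L^1)\sim e_k(\mathcal H^\omega,\mathbb L^2)\sim\omega(\delta_k).$$

Parts (i) and (ii) are proved in Appendix B. We deduce (iii) now.

### 3.1 Multiscale decomposition

Let $\Sigma_j=E_1+E_2+E_4+\dots+E_{2^j}$, so that $\dim\Sigma_j<2^{j+1}$. Put $K=2K_0$ and
$$\mathcal B_l=\Big\{\sum_{j=0}^lv_j:\ v_j\in\Sigma_j,\ \|v_j\|_2\le K^{l-j}\Big\}.$$
Covering the $j$-th ball at radius $2^{j-l-1}$ gives
$$\log N(1,\mathcal B_l)\le\sum_{j\le l}2^{j+1}\log\big(1+4(2K)^{l-j}\big)\le C2^l.\tag{6}$$

Let $\pi_j$ be the orthogonal projection on $\Sigma_j$. For $f\in\mathcal H^\omega$, set $v_0=\pi_0f=0$ and $v_j=\pi_jf-\pi_{j-1}f$. By (5) and (i), for $j\le l$,
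$$\|f-\pi_lf\|_2\le3\omega(\delta_{2^l}),\qquad\|v_j\|_2\le3K_0^{l-j+1}\omega(\delta_{2^l}).\tag{7}$$
Hence $\mathcal H^\omega$ is covered by $e^{C2^l}$ balls of radius $C\omega(\delta_{2^l})$. Take the largest $l$ with $C2^l\le k$ and apply (i) to get the upper bound in (iii). If there is no such $l$, use $\|f\|_2\le3\omega(\delta_1)$ instead.

For the lower bound, apply (ii) with $k+1$ and multiply the functions by $\omega(\delta_{k+1})/2\gtrsim\omega(\delta_k)$. By concavity of $\omega$, they then belong to $\mathcal H^\omega$. ∎

### 3.2 Examples

**Homogeneous spaces.** Suppose that (S) holds, that the isometries act transitively, and that $\mu$ is the normalized volume. This covers spheres, flat tori, Grassmannians and compact groups with a bi-invariant metric.

Let $\lambda_k=\lambda_k(1)$, and let $m\ge k+1$ be the number of eigenvalues of $L$ not exceeding $\lambda_k$. The function $\sum_{i<m}|\nabla\phi^1_i|^2$ is invariant, hence equal to a constant at most $m\lambda_k$. So every $\mathcal E_a$ has trace at most $m\lambda_k$ on the span of these eigenfunctions, and $\lambda_{\lfloor m/2\rfloor}(a)\le2\lambda_k$. By (i),
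$$\Lambda_k\sim\lambda_k .$$
On these spaces one may therefore use the ordinary Laplacian.

**Sphere.** On the $d$-sphere of radius $\sqrt d$, $d\ge2$, the eigenvalues are $l(l+d-1)/d$. The harmonics of degree at most $l$ have dimension $\sim\binom{d+l}{d}$. For $\omega(r)=r^s$, $0<s\le1$, formula (1) becomes
$$\varepsilon_n^2\sim\Big(\frac{\log(ed/\log n)}{\log n}\Big)^{s}\quad(d\le n\le e^d),\qquad\varepsilon_n^2\sim d^{-s}n^{-\frac{2s}{2s+d}}\quad(n\ge e^d).$$

**Convex bodies.** Theorem 1 holds for every convex body, in any position. Here, as in general, $a_k$ can be found by concave maximization. Indeed $k^{-1}\sum_{i\le k}\lambda_i(a)$ is concave in $a$ and lies between $\lambda_{\lceil k/2\rceil}(a)/2$ and $\lambda_k(a)$. By (i), a near-maximizer has $\lambda_k(a)\gtrsim\Lambda_k$.

## 4 Geometrical prior

Assume (S). In all three models the parameter set is
$$\mathcal P=\Big\{f:\ \|f\|_\infty\le\tfrac12,\ \int f\,d\mu=0\Big\}.$$
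Let $Q$ be the nearest-point map from $\mathbb L^2$ onto this closed convex set. It subtracts a constant and clips to $[-\frac12,\frac12]$, and it is $1$-Lipschitz.

Draw an integer $J\ge0$ with $\mathbb P(J=l)\propto e^{-2^l}$. Draw standard Gaussian vectors $Z_j$ of the spaces $\Sigma_j$, independent of each other and of $J$. The prior $\Pi$ is the law of $QW$, where
$$W=\frac1{\sqrt n}\sum_{j=0}^JK^{J-j}Z_j .\tag{8}$$
The level $J$ plays the role of the random time in [6], and the block structure is in the spirit of Gao and Zhou [9]. The prior does not depend on $\omega$. It depends on $n$ only through the displayed factor.

## 5 General conditions for posterior rates

Let $f_0\in\mathcal H^\omega\cap\mathcal P$. Put $s_l=\sqrt{2^l/n}$ and $\mathcal P_l=Q(4s_l\mathcal B_l)$. Let $l_0$ be the least integer with $2^{l_0}\ge n\varepsilon_n^2$. The minimizer in (1) is at most $2^{l_0}$, so
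$$\omega(\delta_{2^{l_0}})\le\varepsilon_n\le s_{l_0}\le\sqrt2\,\varepsilon_n.$$
We check that, for all $l\ge0$,
$$\Pi(\|f-f_0\|_2\le7s_{l_0})\ge e^{-C2^{l_0}},\tag{9}$$
$$\Pi(\mathcal P\setminus\mathcal P_l)\le5e^{-2^{l+1}},\tag{10}$$
$$\log N(4s_l,\mathcal P_l)\le C2^l.\tag{11}$$

**Prior mass.** Take $l=l_0$ and $f=f_0$ in (7), and set $z_j=\sqrt nK^{j-l}v_j$. Then $\|z_j\|_2\le3K_02^{j-l}2^{l/2}$, so $\sum_{j\le l}\|z_j\|_2^2\lesssim2^l$. Suppose that $J=l$ and $\|Z_j-z_j\|_2\le K^{j-l}2^{j/2}$ for all $j\le l$. Then
$$\|QW-f_0\|_2\le\|W-f_0\|_2\le4s_l+3s_l.$$
Translating a centered ball by $z_j$ multiplies its Gaussian measure by at least $e^{-\|z_j\|_2^2/2}$. The centered ball contains a cube of side $K^{j-l}$, so its measure is at least $(K^{j-l}/3)^{2^{j+1}}$. The product of these bounds and of $\mathbb P(J=l)$ is at least $e^{-C2^l}$.

**Sieve.** If $J\le l$ and $\|Z_j\|_2\le4\cdot2^{l/2}$ for all $j\le l$, then $W\in4s_l\mathcal B_l$. We have $\mathbb P(J>l)\le4e^{-2^{l+1}}$. By Gaussian concentration, each of the other $l+1$ conditions fails with probability at most $e^{-3\cdot2^l}$. This gives (10).

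**Entropy.** Inequality (11) follows from (6), with centers in $\mathcal P$, because $Q$ is $1$-Lipschitz.

## 6 Posterior rate, main results

Define the posterior risk and the minimax risk by
$$\mathcal R(\Pi,\mathcal F)=\sup_{f_0\in\mathcal F}\mathbb E_{f_0}\!\int\|f-f_0\|_2^2\,d\Pi(f\mid X),\qquad\mathcal R^*(\mathcal F)=\inf_{\hat f}\sup_{f_0\in\mathcal F}\mathbb E_{f_0}\|\hat f-f_0\|_2^2 .$$
Jensen's inequality, applied to the posterior mean, gives $\mathcal R^*(\mathcal F)\le\mathcal R(\Pi,\mathcal F)$.

**Theorem 2 (Adaptation under non-negative curvature).** *Assume* (S), *and let $\Pi$ be the prior of Section 4. In each of the three models, for all $n\ge1$, all moduli $\omega$, all $f_0\in\mathcal H^\omega\cap\mathcal P$ and all $x\ge C$,*
$$\mathbb E_{f_0}\Pi\big(\|f-f_0\|_2>x\varepsilon_n\mid X\big)\le8e^{-cx^2n\varepsilon_n^2}.$$
*If $n^{-1/2}\le\omega(\delta_1)\le1$, then*
$$\mathcal R(\Pi,\mathcal H^\omega\cap\mathcal P)\sim\mathcal R^*(\mathcal H^\omega\cap\mathcal P)\sim\varepsilon_n^2 .$$

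The restriction on $\omega$ excludes only a degenerate case. Replacing $\omega$ by $\omega\wedge1$ does not change $\mathcal H^\omega\cap\mathcal P$. If $\omega(\delta_1)<n^{-1/2}$, the class lies in a ball of radius $3n^{-1/2}$ by (5).

The next result applies to every closed manifold. For $\kappa>0$, put
$$\mathcal F_\kappa=\{f:\ \mathrm{Lip}f\le1,\ \|f\|_\infty\le\kappa^{-1/2}\}.$$

**Theorem 3 (Heat kernel priors under a Ricci bound).** *Assume $(\mathrm R_\kappa)$ with $\kappa>0$, and consider the white noise model. For every $n>0$ there are a conductivity $a$ and numbers $t,\tau>0$ such that the centered Gaussian prior $\Pi'$ with covariance $\tau e^{-tL_a}$ satisfies*
$$\mathcal R(\Pi',\mathcal F_\kappa)\sim\mathcal R^*(\mathcal F_\kappa)\sim\min_{k\ge0}\Big\{\frac kn+\frac1{\Lambda_k}\Big\}.$$

*Remark.* We do not treat regularity above Lipschitz. We also do not know whether $(\mathrm R_0)$ alone suffices in Theorems 1 and 2. Sectional curvature enters only through Lemma 4.

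**Proof of the upper bound in Theorem 2.** Let $p_f$ be the likelihood. For $f,f_0\in\mathcal P$, a direct computation in each model gives
$$\mathbb E_{f_0}[p_{f_0}/p_f]\le e^{2n\|f-f_0\|_2^2}.\tag{12}$$
For $f_1\in\mathcal P$, there is a test of $f_0$ against $\{f\in\mathcal P:\|f-f_1\|_2\le c\|f_1-f_0\|_2\}$ with both errors at most $e^{-cn\|f_1-f_0\|_2^2}$; see [10]. In white noise this is the likelihood ratio test. In the other two models it is the Le Cam–Birgé test, since the Hellinger distance is equivalent to $\|\cdot\|_2$ on $\mathcal P$ with absolute constants.

Take the maximum of these tests over those centers in (11) that lie at distance at least $(C_*-4)s_l$ from $f_0$. For $C_*$ large, this tests $f_0$ against $\{f\in\mathcal P_l:\|f-f_0\|_2>C_*s_l\}$ with both errors at most $e^{-2^{l+1}}$.

Let $I=\int p_f/p_{f_0}\,d\Pi(f)$. Restrict the integral to the ball in (9), and use Jensen's inequality and (12). This gives $\mathbb E_{f_0}I^{-1}\le e^{C2^{l_0}}$. Splitting according to the test and to the event $\{I<e^{-2^l}\}$, we obtain from (10)
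$$\mathbb E_{f_0}\Pi(\|f-f_0\|_2>C_*s_l\mid X)\le e^{-2^{l+1}}+e^{C2^{l_0}-2^l}+6e^{2^l-2^{l+1}}.$$
The right side is at most $8e^{-2^{l-1}}$ when $2^{l-1}\ge C2^{l_0}$. Choosing the largest $l$ with $C_*s_l\le x\varepsilon_n$ gives the tail bound. Since $n\varepsilon_n^2\ge1$, integration in $x$ gives $\mathcal R\lesssim\varepsilon_n^2$. ∎

**Proof of the upper bound in Theorem 3.** Let $k$ attain the minimum. Take $a=a_k$, $\bar\lambda=\lambda_k(a)/2$ and $\tau=e^{t\bar\lambda}/n$. The covariance is of trace class because $\lambda_i(a)\ge\lambda_i(1)\min a$. By conjugacy, the posterior risk at $f_0$ equals
$$\sum_i(1-w_i)^2\langle f_0,\phi^a_i\rangle^2+\frac1n\sum_i(w_i^2+w_i),\qquad w_i=\frac1{1+e^{t(\lambda_i(a)-\bar\lambda)}} .$$
As $t\to\infty$, we have $\sum_{i\ge k}w_i\to0$, and $w_i\to1$ for the finitely many $i$ with $\lambda_i(a)\le\bar\lambda/2$. The indices with $\lambda_i(a)>\bar\lambda/2$ contribute at most $2\mathcal E_a(f_0)/\bar\lambda\le32/\Lambda_k$ to the first sum. The risk is thus at most $2k/n+32/\Lambda_k+o(1)$, uniformly on $\mathcal F_\kappa$. Take $t$ large. ∎

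## 7 Lower bounds for the rate

### 7.1 Minimax lower bounds

**End of the proof of Theorem 2.** Let $k\ge1$ be the largest integer with $k/n\le\omega(\delta_k)^2$. Then $\varepsilon_n^2\le2(k+1)/n$. Multiply the functions of Theorem 1(ii) by $\frac1{10}\sqrt{k/n}$. They now lie in $\mathcal H^\omega\cap\mathcal P$ and are $c\sqrt{k/n}$-separated. By (12), their mutual Kullback–Leibler divergences are at most $0.08k$. Fano's inequality gives $\mathcal R^*\gtrsim k/n$. ∎

**End of the proof of Theorem 3.** Fix $k\ge0$. Lemmas 1 and 2 of Appendix A give a random function $f\in C\mathcal F_\kappa$ with $\|f\|_2\lesssim\delta_k$ and $\mathbb E\|f\|_2^2\gtrsim\delta_k^2$. If $k+1\ge20$, Lemma 3 gives at least $e^{(k+1)/20}$ values of $f$ that are $c\delta_k$-separated. Otherwise take one value with $\|f\|_2\gtrsim\delta_k$, and its negative.

Multiply these functions by $c\min\{1,\delta_k^{-1}\sqrt{(k+1)/n}\}$. Fano's inequality, or Le Cam's two-point bound, yields
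$$\mathcal R^*(\mathcal F_\kappa)\gtrsim\min\{\delta_k^2,(k+1)/n\}.$$
Let $k^*$ be the least $k$ with $\delta_k^2\le(k+1)/n$. Using the last display with $k=\max(k^*-1,0)$ gives $\mathcal R^*\gtrsim k^*/n+\delta_{k^*}^2$. ∎

### 7.2 The conductivity must be optimized

Let $\mathcal M=[0,R]$ with $R\ge1$, and $d\mu\propto e^{-x}dx$. Take $a\propto e^{x/2}$, at first with $\kappa=0$. In the variable $y=e^{-x/4}$, the operator $L_a$ is $-\partial_y^2-3y^{-1}\partial_y$ times a constant at least $1/32$. If $\phi$ is a non-constant eigenfunction, $y^{3/2}\partial_y\phi$ solves a Dirichlet problem with the positive potential $15/(4y^2)$ on an interval shorter than $1$. Hence $\Lambda_k\gtrsim k^2$, and a fortiori for $\kappa=1$. Theorem 3 gives $\mathcal R^*(\mathcal F_1)\lesssim n^{-2/3}$, uniformly in $R$.

The non-constant eigenfunctions of $L$ itself are multiples of $e^{x/2}\cos(\pi ix/R+\vartheta_i)$. The corresponding coefficients of $f_0=x\wedge1$ therefore satisfy $f_{0,i}^2\le16/R$. A centered Gaussian prior whose covariance is a function of $L$ has risk at least $\frac12\sum_{i\ge1}\min(f_{0,i}^2,1/n)$. For $n\le R/16$, this equals $\frac12\mathrm{Var}_\mu f_0\ge c$. So $L_a$ cannot be replaced by $L$ in Theorem 3.

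### 7.3 A curvature condition is needed

**Theorem 4.** *For every $\varepsilon>0$ there is $A(\varepsilon)<\infty$ with the following property. For every $d\ge3$, the torus $(\mathbb R/2\pi\mathbb Z)^d$ with its Haar probability $\mu$ carries a Riemannian metric for which, in white noise,*

- *$\mathcal R^*(\mathcal F_1)\le\varepsilon$ whenever $n\ge A(\varepsilon)\log d$;*
- *$\mathcal R(\Pi',\mathcal F_1)\ge1/3$ for every Gaussian prior $\Pi'$ on $\mathbb L^2$, whenever $n\le d$.*

*Proof.* Let $\rho_\infty$ be the $\ell^\infty$ distance on the torus, and let $\eta\in(0,1)$. For $\|v\|_\infty=1$, define a quadratic form by $g_v(\alpha v+w)=2\alpha^2+2|w|^2$ for $w\perp v$. Then $\|\cdot\|_\infty^2\le g_v\le2|\cdot|^2$ and $g_v(v)=2$.

Join each pair of points of a finite Euclidean $\eta$-net by a straight $\rho_\infty$-minimizing segment. Since $d\ge3$, moving the endpoints of each segment by less than $\eta$ makes the segments disjoint. A partition of unity gives a metric that equals $g_v$ along each segment of direction $v$, and lies between $\|\cdot\|_\infty^2$ and $2|\cdot|^2$ everywhere. Its distance satisfies
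$$\rho_\infty\le\rho\le2\rho_\infty+12\eta .$$

By inf-convolution, each $f\in\mathcal F_1$ is uniformly within $12\eta$ of a function that is bounded by $1$ and $2$-Lipschitz for $\rho_\infty$. Austin's theorem [3] says that such a function is within $\eta$ in $\mathbb L^1$ of its conditional expectation given some $q(\eta)$ coordinates at most, with $q(\eta)$ independent of $d$. These conditional expectations are again bounded by $1$ and $2$-Lipschitz. Therefore $\log N(C\sqrt\eta,\mathcal F_1)\le A'(\eta)\log d$. Least squares over the net has risk $\lesssim\eta+A'(\eta)n^{-1}\log d$, which proves the first claim.

A Gaussian posterior mean has the form $b+BX$ with $B$ linear. The functions $u_i=\sqrt2\cos x_i$ are orthonormal, and $\pm u_i/\sqrt2\in\mathcal F_1$. The average risk at these $2d$ points is at least
$$\sum_{i=1}^d\Big(\frac{\|u_i-Bu_i\|_2^2}{2d}+\frac{\|Bu_i\|_2^2}n\Big)\ge\frac d{2d+n}.\qquad∎$$

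## 8 Appendix A: From the spectrum to Lipschitz functions

This appendix uses only $(\mathrm R_\kappa)$, with $\kappa\ge0$. For a map $F=(F_i)$ from $\mathcal M$ to a Euclidean space, put
$$\mathfrak e(F)=\sum_i(|\nabla F_i|^2+\kappa F_i^2),\qquad\Gamma(F)=\int FF^{\mathsf T}d\mu .$$
For real $\sigma,k>0$, a Lipschitz map $F$ is called a *$(\sigma,k)$-map* if
$$\mathfrak e(F)\le1\ \text{a.e.},\qquad\operatorname{tr}\Gamma(F)=\sigma^2,\qquad\|\Gamma(F)\|_{\rm op}\le\sigma^2/k .$$
In that case $|F|$ is $1$-Lipschitz and $\kappa|F|^2\le1$.

The first lemma is a continuous version of the duality used for graphs in [11, 19].

**Lemma 1.** *If $\Lambda_k>0$, there is a $(\delta_k/\sqrt8,(k+1)/2)$-map.*

*Proof.* Let $\Lambda=\Lambda_k$ and $t=1/(12\Lambda)$. Consider the maps $F$ with finitely many components, all in $H^1$, such that $\operatorname{tr}\Gamma(F)=1$ and $\|\Gamma(F)\|_{\rm op}\le1/(k+1)$. The last condition means that $\sum_i\langle F_i,h\rangle^2\le\|h\|_2^2/(k+1)$ for all $h\in\mathbb L^2$. So this class is stable under $(F,F')\mapsto(\sqrt\theta F,\sqrt{1-\theta}F')$, and the continuous functions
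$$u_F=P_t\mathfrak e(F)+\int\mathfrak e(F)\,d\mu$$
form a convex set.

Suppose that no $u_F$ is everywhere less than $3\Lambda$. The Hahn–Banach theorem then gives a probability measure $\nu$ with $\int u_F\,d\nu\ge3\Lambda$ for all $F$. Let $P_t\nu$ denote the density obtained by integrating the heat kernel against $\nu$. Then $a=(1+P_t\nu)/2$ is a conductivity. For $F=(\phi_0^a,\dots,\phi_k^a)/\sqrt{k+1}$ we get
$$\int u_F\,d\nu=2\int\mathfrak e(F)\,a\,d\mu\le2\Lambda,$$
a contradiction.

So $u_F<3\Lambda$ for some $F$. By (2), (3) and $\kappa\le\Lambda$,
$$\mathfrak e(P_tF)\le3e^{1/6}\Lambda\le4\Lambda,\qquad\operatorname{tr}\Gamma(P_tF)\ge\tfrac12,\qquad\|\Gamma(P_tF)\|_{\rm op}\le\tfrac1{k+1}.$$
Multiply $P_tF$ by the constant, at most $(4\Lambda)^{-1/2}$, that makes the trace equal to $1/(8\Lambda)$. ∎

A Gaussian combination of the components of $F$ has a bounded gradient only on average. We correct it by truncation and smoothing, as in [5, 12], but with a smoothing time that follows the local size of $F$.

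**Lemma 2.** *Let $F$ be a $(\sigma,k)$-map, and $g=\langle\xi,F\rangle$ with $\xi$ a standard Gaussian vector. There is a random function $f$ such that, for an absolute $C_1\ge1$,*
$$\mathrm{Lip}f\le C_1,\qquad|f|\le C_1|F|,\qquad\mathbb E\|f-g\|_2^2\le\sigma^2/400 .$$

*Proof.* Let $h=|F|$ and $A\ge1$. Let $\bar g$ be $g$ clipped to $[-Ah,Ah]$. Since $g(x)$ has law $N(0,h(x)^2)$, we have $\mathbb E\|g-\bar g\|_2^2\le3\sigma^2/A^2$. Also $|\nabla\bar g|\le|\nabla g|+A$ and $\mathbb E|\nabla g|^2\le1$ almost everywhere.

For $j\in\mathbb Z$, let $\chi_j$ be the piecewise linear hat function with support $[2^{j-1},2^{j+1}]$ and $\chi_j(2^j)=1$. These functions sum to $1$ on $(0,\infty)$. Put $\tilde\chi_j=\chi_{j-1}+\chi_j+\chi_{j+1}$ and
$$g_j=\chi_j(h)\bar g,\qquad t_j=4^jA^{-4},\qquad f=\sum_j\tilde\chi_j(h)\,P_{t_j}g_j .$$
We have $|g_j|\le A2^{j+1}$. At each point at most four terms of $f$ are non-zero, and they have $2^j<4h$. Hence $|f|\le16Ah$.

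Let $\Omega_j=\{2^{j-1}<h<2^{j+1}\}$. If $g_j\ne0$, then $\Omega_j$ is non-empty, so $\kappa\le4^{1-j}$. By (2), $\mathrm{Lip}(P_{t_j}g_j)\le5A^3$. The slope of $\tilde\chi_j$ is at most $2^{2-j}$, so each term of $f$ is $13A^3$-Lipschitz. At most eight terms matter for a given pair of points, and thus $\mathrm{Lip}f\le104A^3$.

Finally, $|\nabla g_j|\le(|\nabla g|+5A)\mathbf 1_{\Omega_j}$ a.e., and $f-\bar g=\sum_j\tilde\chi_j(h)(P_{t_j}g_j-g_j)$. By (3),
$$\mathbb E\|f-\bar g\|_2^2\le4\sum_j36A^2t_j\,\mu(\Omega_j)\lesssim A^{-2}\sigma^2 .$$
Take $A$ to be a large absolute constant. ∎

**Lemma 3.** *Let $g$ be a centered Gaussian vector in a Hilbert space, with $\mathbb E\|g\|^2=1$ and covariance at most $1/k$, where $k\ge2$. If $\mathbb E\|f-g\|^2\le1/100$, then $f$ takes at least $e^{k/10}$ values at mutual distances at least $1/4$.*

*Proof.* Let $\alpha_i\le1/k$ be the eigenvalues of the covariance. By the inequalities of Anderson and Markov, for every $z$,
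$$\mathbb P(\|g-z\|\le\tfrac12)\le e^{k/8}\,\mathbb Ee^{-k\|g\|^2/2}=e^{k/8}\prod_i(1+k\alpha_i)^{-1/2}\le e^{k/8}2^{-k/2}\le e^{-k/5}.$$
Also $\mathbb P(\|f-g\|\le1/4)\ge0.84$. A maximal $1/4$-separated set of values of $f$ therefore has at least $0.84e^{k/5}\ge e^{k/10}$ points. ∎

## 9 Appendix B: Transport and entropy

We now assume (S). Two difficulties remain. The functions of Appendix A may differ only on a set of tiny measure, and we need to double their entropy at a bounded cost in scale. Both are handled by moving functions along optimal transport geodesics.

Let $D=\lambda_1(1)^{-1/2}\ge\delta_1$. The Poincaré inequality reads $\mathrm{Var}_\mu u\le D^2\int|\nabla u|^2d\mu$.

### 9.1 Moving functions

**Lemma 4.** *Let $\nu_0\le B_0\mu$ and $\nu_1\le B_1\mu$ be probability measures, and $0<\theta<1$. There is a random minimizing geodesic $\gamma:[0,1]\to\mathcal M$, whose endpoints have laws $\nu_0$ and $\nu_1$, with the following properties.*

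(a) *The law $\nu_\theta$ of $\gamma_\theta$ satisfies $\nu_\theta\le B_0^{1-\theta}B_1^\theta\mu$.*

(b) *If $\nu_0=\mu$, then $\mathbb E\rho(\gamma_0,\gamma_1)^2\le4D^2B_1$.*

(c) *For each Lipschitz $f:\mathcal M\to[-1,1]$ there is $f^*:\mathcal M\to[-1,1]$ such that $f^*(\gamma_\theta)=f(\gamma_0)$ a.s. and $\mathrm{Lip}f^*\le\mathrm{Lip}f/(1-\theta)$.*

*Proof.* Take the displacement interpolation for the cost $\rho^2$. Part (a) is the density bound under $(\mathrm R_0)$ [22, Chapter 19]. Part (b) follows from Peyre's inequality $W_2(\mu,\nu)\le2\|\nu-\mu\|_{\dot H^{-1}(\mu)}$ [16] and the Poincaré inequality.

Part (c) rests on a known shortening inequality [22, Chapter 8], which we recall. By Toponogov's theorem, for all $z$,
$$\rho(z,\gamma_\theta)^2\ge(1-\theta)\rho(z,\gamma_0)^2+\theta\rho(z,\gamma_1)^2-\theta(1-\theta)\rho(\gamma_0,\gamma_1)^2 .$$
Applying this to two geodesics $\gamma,\gamma'$ in the support of the law gives
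$$\rho(\gamma_\theta,\gamma'_\theta)^2\ge(1-\theta)^2\rho(\gamma_0,\gamma'_0)^2+\theta(1-\theta)\Delta,$$
where
$$\Delta=\rho(\gamma_0,\gamma'_1)^2+\rho(\gamma'_0,\gamma_1)^2-\rho(\gamma_0,\gamma_1)^2-\rho(\gamma'_0,\gamma'_1)^2.$$
Cyclical monotonicity gives $\Delta\ge0$. So $\gamma_0=T(\gamma_\theta)$ for a $(1-\theta)^{-1}$-Lipschitz map $T$ on $\operatorname{supp}\nu_\theta$. Extend $f\circ T$ by McShane's theorem and clip it to $[-1,1]$. ∎

### 9.2 Spreading

Put $c_0=1/(16C_1)$. For real $k>0$, let $r(k)$ be the supremum of the $r\in(0,D]$ for which there are at least $e^k$ functions $\mathcal M\to[-1,1]$ that are $r^{-1}$-Lipschitz and $c_0$-separated in $\mathbb L^2$. The supremum of the empty set is taken to be $0$. The function $r(\cdot)$ is non-increasing. The constants $-1,0,1$ show that $r(k)=D$ for $k\le1$.

**Lemma 5.** *Let $F$ be a $(\sigma,k)$-map with $\sigma\le D$. There is an integer $j\ge1$ such that*
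$$2^{j-2}\sigma\le\sup|F|\qquad\text{and}\qquad r\Big(\frac k{40j^2}\Big)\ge\frac{2^j\sigma}{18j}.$$

*Proof.* Let $h=|F|$, and take $f,g$ from Lemma 2. For $j\ge1$, set
$$H_j=\{2^{j-2}\sigma\le h<2^{j-1}\sigma\},\qquad m_j=\frac1{\sigma^2}\int_{H_j}h^2d\mu,\qquad q_j=\frac1{\sigma^2}\mathbb E\int_{H_j}(f-g)^2d\mu .$$
Then $\sum m_j\ge3/4$ and $\sum q_j\le1/400$. The indices with $q_j>m_j/100$ contribute at most $1/4$ to $\sum m_j$. Those with $m_j<1/(4j^2)$ contribute less than $1/2$. We can therefore fix $j$ with
$$m_j\ge1/(4j^2),\qquad q_j\le m_j/100 .$$
Then $\mu(H_j)\ge4^{-j}j^{-2}\ge e^{-3j}$, which implies the first claim.

The Poincaré inequality for $h^2$ gives $\int h^4d\mu\le\sigma^4+4D^2\sigma^2\le5D^2\sigma^2$. The set $H_j$ contributes at least $4^j\sigma^4/(64j^2)$ to this integral. Hence $2^j\sigma/(18j)\le D$. This settles the case $k\le40j^2$.

Otherwise let $\nu=\mu(\cdot\mid H_j)$ and $\bar h^2=\int h^2d\nu$, so that $\bar h\ge2^{j-2}\sigma$. In $\mathbb L^2(\nu)$, the vector $g/\bar h$ has second moment $1$ and covariance at most $1/(km_j)$. Its mean squared distance to $f/\bar h$ is $q_j/m_j$. By Lemma 3, $f/\bar h$ takes at least $e^{k/(40j^2)}$ values that are $1/4$-separated in $\mathbb L^2(\nu)$.

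Divide these values by $2C_1$ and clip them to $[-1,1]$. The clipping has no effect on $H_j$. The resulting functions are $(2\bar h)^{-1}$-Lipschitz and $2c_0$-separated in $\mathbb L^2(\nu)$.

Apply Lemma 4 with $\nu_0=\nu$, $\nu_1=\mu$ and $1-\theta=1/(3j)$. Then $\nu_\theta\le e\mu$. The moved functions are $2c_0$-separated in $\mathbb L^2(\nu_\theta)$, hence $c_0$-separated in $\mathbb L^2(\mu)$. Their Lipschitz constants are at most $3j/(2\bar h)\le6j/(2^j\sigma)$. ∎

### 9.3 Doubling

**Lemma 6.** *Let $k\ge1$ and $N\ge e^k$. Let $x_1,\dots,x_N$ be $c_0/2$-separated points in the unit ball of a Hilbert space. The eigenvalues $\alpha_i$ of the matrix $(\langle x_i,x_{i'}\rangle/N)$ satisfy*
$$\Theta:=\sum_i\min(\alpha_i,1/k)\ge c_1 .$$

*Proof.* The operator $N^{-1}\sum x_i\otimes x_i$ has the same non-zero eigenvalues. Let $E$ be spanned by its eigenvectors with eigenvalue above $1/k$. Then $\dim E\le k\Theta$ and $N^{-1}\sum\mathrm{dist}(x_i,E)^2\le\Theta$.

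If $\Theta\le c_0^2/256$, at least $3N/4$ of the points are within $c_0/8$ of $E$, and their projections are $c_0/4$-separated. Comparing volumes, $e^{k/2}\le3N/4\le(1+8/c_0)^{k\Theta}$. In either case $\Theta$ is bounded below. ∎

**Proposition 1.** *For all $k>0$, $r(2k)\ge c\,r(k)$.*

*Proof.* Since $r$ is constant on $(0,1]$, we may assume $k\ge1$. Let $f_1,\dots,f_N$, with $N\ge e^k$, be a family admissible at scale $r\le D$ in the definition of $r(k)$. We place $m$ disjoint copies of it in $\mathcal M$, where $m$ is a large absolute integer.

*Step 1: separated sets.* By Milman's theorem [15, Theorem 1.5], there is a centered $1$-Lipschitz function $u$ with $\|u\|_1\gtrsim D$. Also $\|u\|_2\le D$. The Paley–Zygmund inequality for $u_+$ and $u_-$ gives an absolute $b\in(0,1)$ such that
$$\mu(u\ge bD)\ge b,\qquad\mu(u\le-bD)\ge b.$$
Let $\ell=bD/m$. Choose intervals $I_1,\dots,I_m\subset[-bD,bD]$ of length $\ell$, at mutual distances at least $\ell$. The sets $S_p=u^{-1}(I_p)$ are then at mutual distances at least $\ell$.

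Consider the function of $u$ that rises linearly from $0$ to $1$ across $I_p$ and is constant on either side. Its variance is at least $b^2$ and its energy is at most $\mu(S_p)/\ell^2$. The Poincaré inequality gives $\mu(S_p)\ge b^4/m^2$.

*Step 2: copies.* For each $p$, apply Lemma 4 with $\nu_0=\mu$, $\nu_1=\mu(\cdot\mid S_p)$ and $1-\theta=m^{-3}$. Denote the intermediate measure by $\nu^p$ and the moved functions by $f_{p,i}$. Then $\nu^p\le m^2b^{-4}\mu$. The $f_{p,i}$ are $m^3/r$-Lipschitz and $c_0$-separated in $\mathbb L^2(\nu^p)$.

Let $U_p$ be the closed $\ell/3$-neighbourhood of $S_p$. Since $\rho(\gamma_\theta,\gamma_1)=m^{-3}\rho(\gamma_0,\gamma_1)$, Lemma 4(b) gives
$$\nu^p(U_p^c)\le36b^{-6}m^{-2}\le c_0^2/8$$
for large $m$. So for each $p$, the $f_{p,i}$ remain $c_0/2$-separated in $\mathbb L^2(\mathbf 1_{U_p}\nu^p)$.

*Step 3: assembling the copies.* The cut-offs $\psi_p=(1-8\rho(\cdot,U_p)/\ell)_+$ have disjoint supports. For large $m$ we have $8/\ell\le m^3/r$, so $\psi_pf_{p,i}$ is $2m^3/r$-Lipschitz. With $\beta=r/(2m^3)$, the map
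$$F=\beta N^{-1/2}(\psi_pf_{p,i})_{p\le m,\ i\le N}$$
satisfies $\mathfrak e(F)\le1$ and $|F|\le\beta$.

The matrix $\Gamma(F)$ is block diagonal. Put $\zeta=\beta^2b^4/m^2$. As a quadratic form, the $p$-th block dominates $\zeta/N$ times the Gram matrix of $(f_{p,i})_i$ in $\mathbb L^2(\mathbf 1_{U_p}\nu^p)$. By Lemma 6, the eigenvalues $\alpha_i$ of $\Gamma(F)$ satisfy
$$\sum_i\min(\alpha_i,\zeta/k)\ge c_1m\zeta .$$
Diagonalize $\Gamma(F)$ and shrink the coordinates of $F$ so that every eigenvalue is at most $\zeta/k$ and the trace is $\sigma^2:=c_1m\zeta$. This increases neither $\mathfrak e(F)$ nor $|F|$. We obtain a $(\sigma,c_1mk)$-map bounded by $\beta$, where
$$\sigma=\beta b^2\sqrt{c_1/m}\le D.$$

Lemma 5 now gives $j\le C\log m$ with $r(c_1mk/(40j^2))\ge\sigma/9$. Fix $m$ so large that also $c_1m\ge80(C\log m)^2$. Then $r(2k)\ge\sigma/9\gtrsim r$. ∎

### 9.4 Proof of Theorem 1, parts (i) and (ii)

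Iterating Proposition 1 gives
$$r(xk)\ge c\,x^{-C}r(k)\qquad(x\ge1,\ k>0).\tag{13}$$
Let $k\ge1$ be an integer. Lemmas 1 and 5 give $j\ge1$ with $r(k/(80j^2))\gtrsim2^j\delta_k/j$. The exponential gain in scale absorbs the polynomial loss in entropy: by (13),
$$r(k)\gtrsim2^jj^{-C}\delta_k\gtrsim\delta_k .$$

Conversely, take an admissible family at a scale $r>8\delta_k/c_0$. By (4), its members are within $c_0/4$ of $E_k$. Their projections are $c_0/2$-separated in the unit ball of $E_k$, so there are at most $(1+4/c_0)^k$ of them. Hence $r(Ck)\le8\delta_k/c_0$. With (13), this shows that $r(k)\sim\delta_k$. Part (i) now follows from Proposition 1.

For (ii), use (13) to take an admissible family of at least $\lceil4/c_0\rceil e^k$ functions at a scale $r\gtrsim\delta_k$. At least $e^k$ of them have their means in one interval of length $c_0/2$. After centering, these are bounded by $2$ and $c_0/2$-separated in $\mathbb L^2$, hence $c_0^2/16$-separated in $\mathbb L^1$. Multiplying them by a small absolute constant completes the proof. ∎
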